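\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\title{Outlier Robust Online Learning without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the performance guarantee for the online robust learning (ORL) approach of Feng, Xu and Mannor. The proof follows the distance from the iterate to the ground truth, using one inequality about triangles and one Chernoff computation. It quotes no result on geometric medians or stochastic optimization. After $T$ mini-batches, the optimization error is $O(1/T)$ in place of the stated $O(\log\log(T)/T)$. The mini-batch estimates, which the original analysis takes to be i.i.d., bounded and non-degenerate, need only be exchangeable. We also show that the guarantee is false if the order of the mini-batches is unrestricted.
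\end{abstract}

\section{Introduction}

A learner facing a long and contaminated data stream can neither store the samples nor trust all of them. The ORL approach of Feng, Xu and Mannor~\cite{feng2017} meets both difficulties by computing a robust estimate on each mini-batch and moving a running estimate a short, prescribed distance towards it. Their main result \cite[Proposition~1]{feng2017} bounds the final error in terms of a \emph{quantile} of the outlier fractions. Thus almost half of the mini-batches may be corrupted arbitrarily.

The original argument, which is the only one we know of, passes through the geometric median of the mini-batch estimates. The median is placed near the ground truth by a lemma of Minsker~\cite{minsker2015}, a coupling lemma and Hoeffding's inequality. The iterate is placed near the median by the strong convexity theorem of Cardot, C\'enac and Zitt~\cite{cardot2013} and the high-probability analysis of stochastic gradient descent (SGD) of Rakhlin, Shamir and Sridharan~\cite{rakhlin2012}. This last step has a gap. Proposition~1 of~\cite{rakhlin2012} bounds a \emph{squared} distance by $O(\log\log(T)/T)$, whereas \cite[Theorem~4]{feng2017} claims this rate for the distance itself.

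In this work, we bypass the median. Take a ball around the ground truth that contains a clear majority of the estimates. While the iterate is well outside the ball, each estimate in the ball brings it almost a full step closer, and any other estimate costs at most one step. The excess distance therefore behaves like the length of a stable queue, and it ends up of the order of the last step, which is $1/T$.

The ingredients of this argument have precedents. The angle estimate is the one behind \cite[Lemma~2.1]{minsker2015}, applied here to an iterate. The queueing recursion is Lindley's~\cite{lindley1952}, and exponential bounds under negative drift go back to Kingman~\cite{kingman1964} and Hajek~\cite{hajek1982}. Closest to our work, Law, Walton and Yang~\cite{law2022} used such drift arguments to obtain $O(1/t)$ rates in stochastic approximation with a non-vanishing gradient. Their general theorem asks for bounded iterates and a negative conditional drift at each step, and both can fail in our setting. We handle dependence by the product expansion of Panconesi and Srinivasan~\cite{panconesi1997}. Ma, Muthukrishnan and Sandler~\cite{ma2014} studied a one-dimensional median filter with unit steps and noted its sensitivity to the order of the stream. We use these ideas, but none of these theorems.

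Our contributions are as follows. First, we prove the ORL guarantee from two short lemmas, with a better rate and under weaker conditions than those of the original analysis. Secondly, we show that the remaining condition, which concerns the order of arrival, cannot be dropped. Finally, we carry the result over to principal component analysis (PCA) and linear regression (LR).

\section{Preliminaries}

\subsection{Problem Set-up}

The ground truth $\theta^\star$ lies in a Euclidean space. Samples in $\mathbb{R}^p$ arrive in mini-batches $\mathcal{X}_1,\ldots,\mathcal{X}_T$ of size $b$, whose outlier fractions $\lambda_1,\ldots,\lambda_T$ may be fixed or random. A base procedure $\mathrm{RL}$ turns $\mathcal{X}_t$ into an estimate $\theta_t$. We write $x\lesssim_{u} y$ when $x\le Cy$ for a constant $C$ determined by $u$.

We say that $\phi$ is a \emph{deviation bound} for the base procedure if $\phi(\lambda,\delta)$ is non-decreasing in $\lambda$ and
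\begin{equation}\label{eqn:base}
\mathbb{P}\big(\|\theta_t-\theta^\star\|>\phi(\lambda_t,\delta)\big)\le\delta
\qquad\text{for all } t\le T \text{ and } \delta\in(0,1/e).
\end{equation}
The hypothesis of \cite[Proposition~1]{feng2017} is the case
\begin{equation}\label{eqn:phi}
\phi(\lambda,\delta)=C_{\delta,L}\left(\sqrt{\frac1b}+\frac{\lambda}{1-\lambda}\sqrt p\right),
\end{equation}
where $L$ is the sub-Gaussian parameter of the authentic samples. The samples play no other role. For $\gamma\in[0,1/2)$, let $\lambda_{(1-\gamma)}$ be the $\lfloor(1-\gamma)T\rfloor$-th smallest outlier fraction, and put $\lambda(\gamma)=\lambda_{(1-\gamma)}/(1-\lambda_{(1-\gamma)})$.

\subsection{Order of the Mini-batches}

The analysis in~\cite{feng2017} has standing assumptions that are not repeated in its Proposition~1. The estimates are independent draws from one distribution (Definition~1, Condition~2 and Eqn.~(7) there). They are also non-degenerate (Conditions~1 and~2) and bounded (Theorem~4). Of all this we keep only the following consequence.

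\begin{condition}\label{cond:exch}
The estimates are exchangeable: permuting $\theta_1,\ldots,\theta_T$ does not change their joint distribution.
\end{condition}

Besides i.i.d.\ estimates, Condition~\ref{cond:exch} covers any collection of mini-batches, however unevenly corrupted, that is presented in uniformly random order.

\section{Online Robust Learning}

Algorithm~\ref{alg:orl} recalls the ORL approach.\footnote{We follow the update in Eqn.~(5) of~\cite{feng2017}; the pseudocode there has an index misprint.} Throughout we write $\alpha=2/c_a$. Step $t$ then moves the iterate a distance $\alpha/t$ in the direction of $\theta_t$, possibly overshooting it.

\begin{algorithm}[h]
\caption{ORL~\cite{feng2017}}
\label{alg:orl}
\begin{algorithmic}
\STATE \textbf{Input}: mini-batches $\mathcal{X}_1,\ldots,\mathcal{X}_T$ and a parameter $c_a>0$. Start from $\widehat\theta_0=0$.
\FOR{$t=1,\ldots,T$}
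\STATE $\theta_t=\mathrm{RL}(\mathcal{X}_t)$;
\STATE $\widehat\theta_t=\widehat\theta_{t-1}+\dfrac{2}{c_at}\cdot\dfrac{\theta_t-\widehat\theta_{t-1}}{\|\theta_t-\widehat\theta_{t-1}\|}$, with no move if $\theta_t=\widehat\theta_{t-1}$.
\ENDFOR
\STATE \textbf{Output}: $\widehat\theta_T$.
\end{algorithmic}
\end{algorithm}

In~\cite{feng2017}, $c_a$ is a strong convexity modulus of the geometric median objective on a ball of radius $a$. That objective is $1$-Lipschitz, so this choice has $c_a\le 1/a$. Our results hold for every $c_a>0$.

\section{Performance Guarantees}

Our main result is the following.

\begin{proposition}\label{prop:main}
Let $T\ge4$, $\gamma\in[0,1/2)$, $\delta\in(0,1)$ and $\epsilon=(1-2\gamma)/6$. Suppose that \eqref{eqn:base} and Condition~\ref{cond:exch} hold. Then, with probability at least $1-\delta$,
\begin{equation}\label{eqn:main}
\|\widehat\theta_T-\theta^\star\|\le\frac{C}{c_aT}+\frac{1}{\sqrt\epsilon}\,\phi\Big(\lambda_{(1-\gamma)},\frac{\epsilon\delta}{2}\Big),
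\end{equation}
where $C$ depends only on $\gamma$, $\delta$ and $c_a\|\theta^\star\|$. In particular, for the deviation bound \eqref{eqn:phi},
\begin{equation*}
\|\widehat\theta_T-\theta^\star\|\lesssim_{\delta,L,\gamma}\frac{C}{c_aT}+\sqrt{\frac1b}+\lambda(\gamma)\sqrt p .
\end{equation*}
\end{proposition}

This is the bound of \cite[Proposition~1]{feng2017} without the factor $\log\log(T)+1$. The first term has to depend on $c_a$ and on the scale of the problem, because the iterate travels at most $\alpha(1+\log T)$ in total. In~\cite{feng2017} this dependence appears in the proof, through a coefficient $KC_a/c_a^2$, where $K$ bounds the estimates and $C_a$ comes from Condition~2 there. Given such a $K$, we can likewise remove $\theta^\star$ from the constant and make it logarithmic in $1/\delta$.

\begin{proposition}\label{prop:bounded}
If in addition $\|\theta_t\|\le K$ for all $t$, then \eqref{eqn:main} holds with $C\lesssim_{\gamma,c_aK}\log(2/\delta)$.
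\end{proposition}

It is natural to ask whether Condition~\ref{cond:exch} can be replaced by independence alone. This is possible exactly when $\gamma=0$.

\begin{proposition}\label{prop:order}
Suppose that the outlier fractions are fixed and the estimates are independent, but not necessarily exchangeable.
\begin{enumerate}
\item[(a)] If $\gamma=0$, then \eqref{eqn:base} still implies the conclusion of Proposition~\ref{prop:main}.
\item[(b)] If $0<\gamma<1/2$, then for every even $b$ and every $T\ge4$ there is an instance that satisfies \eqref{eqn:base} and \eqref{eqn:phi} with $p=L=C_{\delta,L}=2$, has $\|\theta_t\|\le2$ and $\lambda(\gamma)=0$, and on which surely
\begin{equation*}
\|\widehat\theta_T-\theta^\star\|\ge\min\Big\{1,\frac{\gamma}{c_a}\Big\}-\frac{2}{\sqrt b}-O\Big(\frac1{c_aT}\Big).
\end{equation*}
\end{enumerate}
\end{proposition}

In (b), let $T\to\infty$ and then $b\to\infty$, with $c_a$ bounded above. The error stays away from zero, while the bound of \cite[Proposition~1]{feng2017} tends to zero. So that proposition must be read together with its standing assumption of a common distribution. It does not hold for adversarially ordered mini-batches.

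\section{Application Examples}

We now revisit the two examples of~\cite{feng2017}. In both, the deviation bound for a single mini-batch is an input, as it is in Proposition~\ref{prop:main}. We do not re-examine the base procedures. Let $T$, $\gamma$ and $\epsilon$ be as above, let $\delta<1/e$, and assume Condition~\ref{cond:exch}.

\subsection{Online Robust PCA}

Here the estimates $\theta_t$ and the ground truth $P^\star$ are orthogonal projectors of rank $d$, and the norm is the Frobenius norm. ORL-PCA outputs the projector $\widehat P$ onto the $d$ leading left singular vectors of $\widehat\theta_T$.

\begin{theorem}\label{theo:pca}
If the base procedure has deviation bound $\phi$, then with probability at least $1-\delta$,
\begin{equation*}
\|\widehat P-P^\star\|_F\le C'\,\frac{\log(1/\delta)}{T}+\sqrt{\frac8\epsilon}\;\phi\Big(\lambda_{(1-\gamma)},\frac{\epsilon\delta}{2}\Big),
\end{equation*}
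where $C'$ depends only on $\gamma$, $c_a$ and $d$.
\end{theorem}

Taking $\phi(\lambda,\delta)=c_1p\sqrt{d\log(1/\delta)/b}+c_2\frac{\lambda}{1-\lambda}\sqrt{dp}$ gives the bound in \cite[Theorem~1]{feng2017}.

\subsection{Online Robust Linear Regression}

For LR with noise level $\sigma_e$, the base procedure in~\cite{feng2017} is the trimmed regression of~\cite{chen2013}. Its deviation bound is taken to have the form
\begin{equation*}
\phi(\lambda,\delta)=c\sqrt{\|\theta^\star\|^2+\sigma_e^2}\left(\sqrt{\frac{p\log(1/\delta)}{b}}+\frac{\lambda}{1-\lambda}\sqrt p\,\log(1/\delta)\right).
\end{equation*}
The counterpart of \cite[Theorem~2]{feng2017} is as follows.

\begin{theorem}\label{theo:lr}
If this $\phi$ is a deviation bound and $\|\theta_t\|\le K$ for all $t$, then with probability at least $1-\delta$,
\begin{equation*}
\|\widehat\theta_T-\theta^\star\|\le C'\,\frac{\log(1/\delta)}{T}+C''\phi(\lambda_{(1-\gamma)},\delta),
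\end{equation*}
where $C'$ depends only on $\gamma$, $c_a$ and $K$, and $C''$ only on $\gamma$.
\end{theorem}

\section{Proofs}

\subsection{Technical Lemmas}

The first lemma is deterministic and describes a single step.

\begin{lemma}\label{lemma:step}
Fix a point $y$ and numbers $r\ge0$, $\kappa\in(0,1)$ and $R\ge r/\sqrt{1-\kappa^2}$. Put
\begin{equation*}
z_t=\frac{\|\widehat\theta_t-y\|-R}{\alpha},\qquad
\xi_t=\begin{cases}1&\text{if }\|\theta_t-y\|>r,\\ -\kappa&\text{otherwise.}\end{cases}
\end{equation*}
Then $z_t\le\max\{z_{t-1}+\xi_t/t,\;1/t\}$. Consequently, with $S_k=\sum_{t=k}^T\xi_t/t$, for every $1\le m\le T$,
\begin{equation}\label{eqn:unroll}
z_T\le\max\Big\{z_{m-1}+S_m,\ \max_{m\le k\le T}\Big(\frac2k+S_k\Big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $y=0$. A step has length at most $\alpha/t$, which settles the case $\xi_t=1$. It remains to treat the case where $\|\theta_t\|\le r$ and $z_t>1/t$.

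Write $x=\widehat\theta_t$ and $\ell=\|x-\theta_t\|$. Then $\|x\|>R+\alpha/t$, so $\ell>\alpha/t$. A step that reaches or passes $\theta_t$ ends within $\alpha/t$ of it, so this step stopped short. Hence $\widehat\theta_{t-1}=x+(\alpha/t)u$, where $u=(x-\theta_t)/\ell$. Expanding $\|x-\ell u\|^2=\|\theta_t\|^2\le(1-\kappa^2)\|x\|^2$ gives
\begin{equation*}
2\ell\langle u,x\rangle\ge\ell^2+\kappa^2\|x\|^2\ge2\ell\kappa\|x\|.
\end{equation*}
Therefore $\|\widehat\theta_{t-1}\|\ge\langle\widehat\theta_{t-1},x\rangle/\|x\|\ge\|x\|+\kappa\alpha/t$, that is, $z_t\le z_{t-1}-\kappa/t$.

Since $\xi_t\ge-1$, we have $z_t\le\max\{z_{t-1},2/t\}+\xi_t/t$ in all cases. Iterating this gives \eqref{eqn:unroll}.
\end{proof}

The second lemma bounds all the sums $S_k$ at once.

\begin{lemma}\label{lemma:sums}
Let $q\in(0,1/2)$, $\delta\in(0,1)$, $\mu=q(1-2q)/3$ and $M=\mu^{-1}\log\big(8/(\mu^2\delta)\big)$. Let $B\subseteq\{1,\ldots,T\}$ be a random set with
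\begin{equation}\label{eqn:sparse}
\mathbb{P}(A\subseteq B)\le q^{|A|}\qquad\text{for every set } A.
\end{equation}
Put $\xi_t=1$ for $t\in B$ and $\xi_t=-2q$ otherwise. Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eqn:sums}
S_k=\sum_{t=k}^T\frac{\xi_t}{t}\le\frac Mk-\mu\log\frac Tk\qquad\text{for all }1\le k\le T.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, and put $H_k=\sum_{t=k}^T1/t$ and $h_t=\mu k/t\le\mu$ for $t\ge k$. Each $e^{h_t\xi_t}$ is an affine function of $\mathbf 1\{t\in B\}$ with non-negative coefficients. Multiply these out and apply \eqref{eqn:sparse} to each term. With $e^x\le1+x+x^2$ for $|x|\le1$, this gives
\begin{equation*}
\mathbb{E}\,e^{\mu kS_k}\le\prod_{t=k}^T\big(qe^{h_t}+(1-q)e^{-2qh_t}\big)\le\prod_{t=k}^T\big(1-3\mu h_t+h_t^2\big)\le e^{-2\mu^2kH_k}.
\end{equation*}
By Markov's inequality, $\mathbb{P}(S_k>M/k-\mu H_k)\le e^{-\mu M-\mu^2kH_k}$. Now $kH_k\ge k(T+1-k)/T\ge\frac12\min\{k,T+1-k\}$, so these probabilities sum over $k$ to at most
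\begin{equation*}
2e^{-\mu M}\sum_{j\ge1}e^{-\mu^2j/2}\le\frac{4e^{-\mu M}}{\mu^2}=\frac\delta2 .
\end{equation*}
Finally, $H_k\ge\log(T/k)$.
\end{proof}

\subsection{Proofs of Main Results on ORL}

Set $q=\gamma+2\epsilon=1/2-\epsilon$, and take $\mu$ and $M$ from Lemma~\ref{lemma:sums}. Note that $1-4q^2\ge\epsilon$ and $M\ge1/\mu\ge1/\epsilon$. Write $e_t=\|\theta_t-\theta^\star\|$ and $\rho=\phi(\lambda_{(1-\gamma)},\epsilon\delta/2)$.

\subsubsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
We prove \eqref{eqn:main} with $C=2De^{D/\mu}$, where $D=\|\theta^\star\|/\alpha+M+2$. If $T<1/\epsilon$, then $T\le M\le e^{D/\mu}$, and the error is at most $\|\theta^\star\|+\alpha T\le\alpha D\le C/(c_aT)$. So let $T\ge1/\epsilon$.

\emph{Step 1: most estimates are accurate.} By \eqref{eqn:base} and Markov's inequality, with probability at least $1-\delta/2$ at most $\epsilon T$ indices have $e_t>\phi(\lambda_t,\epsilon\delta/2)$. At most $\gamma T+1$ indices have $\lambda_t>\lambda_{(1-\gamma)}$. On this event, therefore,
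\begin{equation}\label{eqn:count}
\#\{t:e_t>\rho\}\le(\gamma+\epsilon)T+1 .
\end{equation}
Let $r\ge0$ be the smallest number for which $B=\{t:e_t>r\}$ has at most $qT$ elements. Since $\epsilon T\ge1$, \eqref{eqn:count} implies $r\le\rho$.

\emph{Step 2: the other estimates are spread out.} The radius $r$ is a symmetric function of the estimates. By Condition~\ref{cond:exch}, given $|B|=j$, the set $B$ is thus uniform among the sets of size $j$. It contains a fixed set $A$ with $|A|\le j$ with conditional probability $\prod_{i=0}^{|A|-1}\frac{j-i}{T-i}\le q^{|A|}$, and it contains no larger set. So \eqref{eqn:sparse} holds, and by Lemma~\ref{lemma:sums}, \eqref{eqn:sums} and \eqref{eqn:count} hold together with probability at least $1-\delta$.

\emph{Step 3: the last iterate is close.} On this event, apply Lemma~\ref{lemma:step} with $y=\theta^\star$, $\kappa=2q$ and $R=r/\sqrt\epsilon$. The lemma holds for each realization, so $r$ may be random. Insert \eqref{eqn:sums} and $z_0\le\|\theta^\star\|/\alpha$ into \eqref{eqn:unroll} with $m=1$. For some $k\le T$ we obtain
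\begin{equation*}
z_T\le\frac Dk-\mu\log\frac Tk .
\end{equation*}
If $T/k>e^{D/\mu}$, the right side is negative. Otherwise it is at most $D/k\le De^{D/\mu}/T$. In both cases
\begin{equation*}
\|\widehat\theta_T-\theta^\star\|=\alpha z_T+R\le\frac{C}{c_aT}+\frac{\rho}{\sqrt\epsilon}.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
The iterate $\widehat\theta_t$ lies on the segment from $\widehat\theta_{t-1}$ to $\theta_t$, or within $\alpha$ of $\theta_t$. By induction, $\|\widehat\theta_t\|\le K+\alpha$. With $D_0=1+c_aK$, this gives
\begin{equation}\label{eqn:apriori}
\|\widehat\theta_t-\theta^\star\|\le\alpha D_0+\min_s e_s\qquad\text{for all }t\ge0.
\end{equation}
Let $Q=e^{D_0/\mu}\ge1/\epsilon$, and suppose first that $T\le Q$. The derivation of \eqref{eqn:count} is valid for every $T$, and its right side is less than $T$ when $T\ge4$. So with probability at least $1-\delta/2$ we have $\min_se_s\le\rho$, and the error is at most $\alpha D_0Q/T+\rho$.

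If $T>Q$, repeat the preceding proof with $m=\lfloor T/Q\rfloor\ge T/(2Q)$ in Step~3. Since $\min_se_s\le r$, \eqref{eqn:apriori} gives $z_{m-1}\le D_0\le\mu\log(T/m)$. Now \eqref{eqn:unroll} and \eqref{eqn:sums} give $z_T\le(M+2)/m\le2Q(M+2)/T$. Thus $C=2Q(D_0+2M+4)$ serves in both cases.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:order}}

\begin{proof}
(a) Take $r=\rho$ and $B=\{t:e_t>\rho\}$. Since $\lambda_{(1-\gamma)}=\max_t\lambda_t$, the events $\{t\in B\}$ have probability at most $\epsilon\delta/2\le q$. They are independent, so \eqref{eqn:sparse} holds. Step~3 and the case $T<1/\epsilon$ are unchanged.

(b) Let $\theta^\star=0\in\mathbb{R}^2$, let $v$ be a unit vector, and let $\sigma=1/\sqrt b$. Draw all samples independently and uniformly from discs of radius $\sigma$, centered at $0$ for authentic samples and at $2v$ for outliers. Let $\mathrm{RL}$ be the sample mean. Then $\|\theta_t-2\lambda_tv\|\le\sigma$, so \eqref{eqn:base} and \eqref{eqn:phi} hold with the stated constants. Put $n=\lfloor(1-\gamma)T\rfloor$, and take $\lambda_t=0$ for $t\le n$ and $\lambda_t=1/2$ for $t>n$. Then $\lambda(\gamma)=0$ and $\|\theta_t\|\le2$.

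We apply Lemma~\ref{lemma:step} twice, with $r=\sigma$, $\kappa=1/2$ and $R=2\sigma$. For $y=0$, the first $n$ steps have $\xi_t=-1/2$. So \eqref{eqn:unroll}, with $n$ in place of $T$, gives $z_n\le\max_{k\le n}\big(2/k-\frac12\log(n/k)\big)\le2e^4/n$. Hence $\|\widehat\theta_n\|\le2\sigma+O(\alpha/T)$.

For $y=v$, we then have $z_n\le1/\alpha+O(1/T)$. The remaining steps have $\xi_t=-1/2$, so $S_{n+1}\le-\gamma/2$ and $S_k\le0$ for all $k>n$. By \eqref{eqn:unroll} with $m=n+1$,
\begin{equation*}
\|\widehat\theta_T-v\|\le2\sigma+\max\{1-\gamma/c_a,\,0\}+O(\alpha/T).
\end{equation*}
The claim follows from $\|\widehat\theta_T\|\ge1-\|\widehat\theta_T-v\|$.
\end{proof}

\subsection{Proofs of Application Examples}

\subsubsection{Proof of Theorem~\ref{theo:pca}}

\begin{proof}
Write $\Sigma=\widehat\theta_T$. The Eckart--Young theorem~\cite{eckart1936} states that the truncated singular value decomposition $\widehat P\Sigma$ is a closest matrix of rank at most $d$ to $\Sigma$ in Frobenius norm. So $\|(I-\widehat P)\Sigma\|_F\le\|\Sigma-P^\star\|_F$, and the triangle inequality gives $\|(I-\widehat P)P^\star\|_F\le2\|\Sigma-P^\star\|_F$. Therefore
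\begin{equation*}
\|\widehat P-P^\star\|_F^2=2d-2\operatorname{tr}(\widehat PP^\star)=2\|(I-\widehat P)P^\star\|_F^2\le8\|\Sigma-P^\star\|_F^2 .
\end{equation*}
Now apply Proposition~\ref{prop:bounded} with $K=\sqrt d$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{theo:lr}}

\begin{proof}
Apply Proposition~\ref{prop:bounded}, and note that $\log\big(2/(\epsilon\delta)\big)\lesssim_\gamma\log(1/\delta)$ for $\delta<1/e$.
\end{proof}

\section{Conclusions}

The ORL guarantee requires the iterate only to reach a ball around the ground truth, and outside that ball the iterate drifts inward at a constant fraction of its step size. This observation replaces the median, strong convexity and SGD theorems of the original analysis by two elementary lemmas. It gives an $O(1/T)$ optimization error for every step-size parameter and every exchangeable sequence of estimates. The same one-step inequality shows that ORL can be defeated by corrupted mini-batches placed at the end of the stream.

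\begin{thebibliography}{99}

\bibitem{cardot2013}
H.~Cardot, P.~C\'enac and P.-A.~Zitt.
Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm.
\emph{Bernoulli}, 19(1), 2013. arXiv:1101.4316.

\bibitem{chen2013}
Y.~Chen, C.~Caramanis and S.~Mannor.
Robust sparse regression under adversarial corruption.
In \emph{ICML}, 2013.

\bibitem{eckart1936}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1(3), 1936.

\bibitem{feng2017}
J.~Feng, H.~Xu and S.~Mannor.
Outlier robust online learning.
arXiv:1701.00251, 2017.

\bibitem{hajek1982}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14(3), 1982.

\bibitem{kingman1964}
J.~F.~C.~Kingman.
A martingale inequality in the theory of queues.
\emph{Proceedings of the Cambridge Philosophical Society}, 60(2), 1964.

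\bibitem{law2022}
K.~J.~H.~Law, N.~Walton and S.~Yang.
Exponential concentration in stochastic approximation.
arXiv:2208.07243, 2022.

\bibitem{lindley1952}
D.~V.~Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48(2), 1952.

\bibitem{ma2014}
Q.~Ma, S.~Muthukrishnan and M.~Sandler.
Frugal streaming for estimating quantiles: one (or two) memory suffices.
arXiv:1407.1121, 2014.

\bibitem{minsker2015}
S.~Minsker.
Geometric median and robust estimation in Banach spaces.
\emph{Bernoulli}, 21(4):2308--2335, 2015.

\bibitem{panconesi1997}
A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM Journal on Computing}, 26(2), 1997.

\bibitem{rakhlin2012}
A.~Rakhlin, O.~Shamir and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization.
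In \emph{ICML}, 2012. arXiv:1109.5647.

\end{thebibliography}

\end{document}
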